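# Stability under Weak Equivalence of Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two regularized learning algorithms are weakly equivalent when they differ by a data-dependent change of the regularization parameter, and strongly equivalent when the change does not depend on the data. We determine what the first freedom can contribute to uniform stability. It makes no new problem solvable. A function class has a uniformly stable learner on the path of some regularizer, with an arbitrary tuning rule, if and only if the class is online learnable. It can, however, reduce the sample size by a tower of exponentials. Stable learning of thresholds on $N$ points takes $\Theta(\log N)$ examples with the best regularizer and a data-independent parameter, and $(\log^*N)^{\Theta(1)}$ examples with a data-dependent one.

## 1 Introduction

A regularization method makes two choices. The regularizer determines a path of candidate functions, and a tuning rule selects a point on this path. The classical stability analysis [5] concerns the first choice and holds the parameter fixed. Yet the second choice matters: the Tikhonov and Ivanov methods follow the same path and have different stability properties [17]. Audiffren and Kadri [4] formalized this distinction as weak and strong equivalence. They showed that strong equivalence preserves uniform stability, and gave Lipschitz conditions for its transfer under weak equivalence.

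What can be gained by moving inside a weak equivalence class when no such condition is imposed? Suppose that we may design both the regularizer and the rule that computes its parameter from the data. Which problems can then be learned stably, and from how many examples? The usual arguments compare the optimal values of one objective on neighboring training sets. They do not apply here, because changing one example may change the parameter by an arbitrary factor.

Our contributions are the following. **1)** We characterize the function classes for which some weak equivalence class contains a uniformly stable learner. They are exactly the online learnable classes, and for each of them one strictly convex regularizer with a data-independent parameter suffices (Section 4). **2)** We deduce that no regularizer and no tuning rule can stably learn thresholds, halfspaces or monotone functions. We also deduce that, on the unit ball of a Banach space, $m$-power regularized least squares (M-RLSR) is a stable learner whenever any regularization method is (Section 4). **3)** As a case study, we determine the sample complexity for thresholds up to a polynomial. Tuning lowers it from $\log N$ to a power of $\log^*N$. Thus a stable tuned learner can always be replaced by an untuned one, but no elementary function bounds the cost of the replacement (Section 5).

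## 2 Notations and Background

A training set is a sequence $Z=((x_i,y_i))_{i\le n}$ in $\mathcal X\times\mathcal Y$, with $\mathcal Y\subseteq[-1,1]$. An algorithm is a deterministic map $\mathcal A$ from training sets of size $n$ to real functions on $\mathcal X$. It may depend on the order of the examples. The loss is $\ell(y,t)=\psi(t-y)$, where $\psi:\mathbb R\to\mathbb R_+$ is convex and vanishes exactly at $0$. We write
$$L_Z(f)=\sum_{i=1}^n\ell(y_i,f(x_i)),\qquad R_P(f)=\mathbb E_{(x,y)\sim P}\,\ell(y,f(x)).$$
Distributions are finitely supported. This strengthens the negative results, and the positive proofs apply to any distribution for which the quantities involved are measurable. We denote by $\log^*N$ the number of applications of $\log_2$ needed to bring $N$ to at most $1$.

An algorithm is *$\beta$-stable* if replacing one example of any training set changes $\ell(y,\mathcal A(Z)(x))$ by at most $\beta$, for every $(x,y)$. Stability under deletion, as in [4, 5], implies this property with $2\beta$ in place of $\beta$. A $\beta$-stable algorithm satisfies [5]
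$$\big|\mathbb E_{Z\sim P^n}\big[R_P(\mathcal A(Z))-L_Z(\mathcal A(Z))/n\big]\big|\le\beta. \tag{1}$$
A *stable learner* for a nonempty class $\mathcal F\subseteq[-1,1]^{\mathcal X}$ is a sequence of $\beta_n$-stable algorithms $\mathcal A_n$ with
$$\beta_n\to0,\qquad \limsup_n\ \sup_P\Big[\mathbb E\,R_P(\mathcal A_n(Z))-\inf_{f\in\mathcal F}R_P(f)\Big]\le0 .$$
Its outputs need not belong to $\mathcal F$.

Consider a complete binary tree whose internal nodes $v$ carry pairs $(x_v,s_v)\in\mathcal X\times\mathbb R$. It is *$\gamma$-shattered* if, for each branch, some $f\in\mathcal F$ satisfies $f(x_v)\ge s_v+\gamma$ at the right turns and $f(x_v)\le s_v-\gamma$ at the left turns. The sequential Rademacher complexity is
$$\mathfrak R_T=\sup\ \mathbb E\sup_{f\in\mathcal F}\frac1T\sum_{t\le T}\epsilon_tf(x_t),$$
where the $\epsilon_t$ are independent uniform signs and the first supremum is over all choices of $x_t$ as a function of $\epsilon_1,\dots,\epsilon_{t-1}$. By [16], the following are equivalent: $\mathcal F$ is *online learnable* (for the absolute loss); $\mathfrak R_T\to0$; for each $\gamma>0$, the $\gamma$-shattered trees have bounded depth. For binary classes this means finite Littlestone dimension.

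The closest earlier results concern data-independent parameters. Ross and Bagnell [18] derive online learnability from the stability of regularized minimizers. Srebro, Sridharan and Tewari [20] construct uniformly convex regularizers from online guarantees. Stability without a regularizer is available for every learnable problem [19], while particular algorithms such as the Lasso are known to be unstable [21]. None of these results covers an arbitrary regularizer together with an arbitrary tuning rule.

We borrow three tools: Afriat's construction from revealed preference theory [1, 14], the use of Ramsey's theorem to make a learner order-invariant [2], and the tree recursion for interior points from differential privacy [6, 7, 12].

## 3 Tuned and Fixed Learning Algorithms

We first recall the two notions of [4].

**Definition 3.1** (Equivalence). Two families $\mathbf A(\lambda,\cdot)$ and $\mathbf B(\lambda,\cdot)$, $\lambda>0$, are *weakly equivalent* if $\mathbf A(\lambda,Z)=\mathbf B(\Phi(\lambda,Z),Z)$, where each $\Phi(\cdot,Z)$ is a bijection of $(0,\infty)$. They are *strongly equivalent* if $\Phi$ can be chosen independent of $Z$.

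The reference family is Tikhonov regularization,
$$\mathbf T_\Omega(\lambda,Z)=\arg\min_{f\in\mathcal H}\ L_Z(f)/n+\lambda\Omega(f).$$

**Definition 3.2** (Tuned and Fixed Algorithms). An algorithm $\mathcal A$ is *tuned* if there are a set of functions $\mathcal H$ containing its outputs and a map $\Omega:\mathcal H\to\mathbb R$ such that, for all $Z$ and all $f\in\mathcal H$,
$$\Omega(f)\le\Omega(\mathcal A(Z))\ \Longrightarrow\ L_Z(\mathcal A(Z))\le L_Z(f). \tag{2}$$
It is *fixed* if, for some $\mathcal H$ and $\Omega$, the output $\mathcal A(Z)$ minimizes $L_Z+\Omega$ over $\mathcal H$ for all $Z$.

No convexity or continuity is assumed, and $\mathcal H$ and $\Omega$ may depend on $n$. The members of a family strongly equivalent to $\mathbf T_\Omega$ are fixed, and those of a weakly equivalent family are tuned. More generally, (2) holds for any nondecreasing penalty of $\Omega$ and any constraint $\Omega\le r$, however these are selected from the data. Structural risk minimization and cross-validation followed by refitting are examples.

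A tuned algorithm has no *improving cycle*, that is, no sequence $Z_0,\dots,Z_T=Z_0$ with
$$L_{Z_t}(\mathcal A(Z_{t+1}))<L_{Z_t}(\mathcal A(Z_t))\qquad(0\le t<T). \tag{3}$$
Indeed, (2) would make $\Omega(\mathcal A(Z_t))$ strictly increasing around the cycle. In the other direction we use the following form of Afriat's construction [1, 14].

**Lemma 3.3.** *Let $|\mathcal X|=N$, $\mathcal Y=\{-1,1\}$ and $\ell(y,t)=|t-y|$, and let $\mathcal A$ take values in $[-1,1]^{\mathcal X}$. Suppose that each training set has a key in a totally ordered set, and that*
$$\operatorname{key}(Z')\le\operatorname{key}(Z),\quad \mathcal A(Z')\ne\mathcal A(Z)\ \Longrightarrow\ L_Z(\mathcal A(Z'))>L_Z(\mathcal A(Z)). \tag{4}$$
*Then $\mathcal A$ belongs to a family weakly equivalent to $\mathbf T_\Omega$, for a strictly convex $\Omega$ on $\mathcal H=[-1,1]^{\mathcal X}$.*

*Proof.* Give each output the smallest key of a training set producing it. Number these keys $1,2,\dots$ in increasing order, and let $i(Z)$ be the number given to $\mathcal A(Z)$. By (4) and finiteness, there is $\delta>0$ such that $L_Z(\mathcal A(Z'))\ge L_Z(\mathcal A(Z))+\delta$ whenever $i(Z')\le i(Z)$ and the outputs differ. Put $u_1=0$, $\mu_i=(u_i+1)/\delta$, $u_{i+1}=u_i+2n\mu_i+1$, and
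$$\Omega(f)=\max_Z\Big\{u_{i(Z)}+\mu_{i(Z)}\big(L_Z(\mathcal A(Z))-L_Z(f)\big)+\frac{\|f-\mathcal A(Z)\|_2^2}{4N}\Big\}.$$
Each $L_Z$ is affine on $\mathcal H$, so $\Omega$ is strictly convex.

Take $f=\mathcal A(Z_0)$ and $i_0=i(Z_0)$. The terms with $\mathcal A(Z)=f$ equal $u_{i_0}$. The other terms are at most $0$ if $i(Z)\ge i_0$, and at most $u_{i(Z)+1}\le u_{i_0}$ if $i(Z)<i_0$. Thus $\Omega(f)=u_{i_0}$. The term indexed by $Z_0$ now shows that $f$ is the unique minimizer of $\mu_{i_0}L_{Z_0}+\Omega$. Hence $\mathcal A$ is the member $\lambda=1$ of the family $\mathbf T_\Omega(\lambda/(n\mu_{i(Z)}),Z)$. $\square$

## 4 Consequences of Weak Equivalence for Stability

We can now state which problems admit a stable learner on a regularization path.

**Theorem 1.** *Let $\mathcal Y=[-1,1]$ and $\mathcal F\subseteq[-1,1]^{\mathcal X}$. The following are equivalent.*

1. *$\mathcal F$ has a stable learner consisting of tuned algorithms.*
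2. *$\mathcal F$ is online learnable.*
3. *There are a convex set $\mathcal H\supseteq\mathcal F$ and a strictly convex $\Omega:\mathcal H\to[0,1]$ such that $\mathbf T_\Omega(\lambda_n,\cdot)$ is a stable learner for $\mathcal F$ whenever $\lambda_n\to0$ and $n\lambda_n\to\infty$.*

The main point is $1\Rightarrow2$. It rests on the next proposition, and the rest of the proof is in Appendix A. A *threshold distribution* on $\{1,\dots,N\}\times\{a,b\}$ is one under which, for some $t$, the label is $a$ when $x\le t$ and $b$ when $x>t$.

**Proposition 4.1.** *For each $n\ge16$ there is an integer $N(n)$, with $\log^*N(n)=O(n)$, having the following property. Let $N\ge N(n)$, $a\ne b$ and $\Delta=\inf_t[\ell(a,t)+\ell(b,t)]>0$. Let $\mathcal A$ be a $\Delta/200$-stable algorithm on $n$ examples from $\{1,\dots,N\}\times\{a,b\}$. If its expected risk is at most $\Delta/200$ under every threshold distribution, then it has an improving cycle. In particular, it is not tuned.*

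The idea is that stability forces the loss to rise gradually across the training points. Sliding a block of these points then produces a function that fits the previous training set better. With two blocks, the gain from sliding one pays for returning the other to its starting place.

*Proof.* Rescale the loss so that $\Delta=1$. Put $\beta=1/200$, $\eta=\beta/n$ and $[v]=\eta\lfloor\min(v,n)/\eta\rfloor$.

*Step 1: order invariance.* Let $X=\{x_1<\dots<x_n\}$, let $0\le\nu\le n$, and let $\sigma$ be a permutation. The training set $Z_{\nu,\sigma}(X)$ gives the label $a$ to $x_1,\dots,x_\nu$ and $b$ to the other points, and lists the examples in the order $\sigma$. Color each set $w=\{w_0<\dots<w_n\}$ by the table of all values
$$\big[\ell\big(y,\mathcal A(Z_{\nu,\sigma}(w\setminus\{w_j\}))(w_i)\big)\big],$$
indexed by $y,\nu,\sigma,i,j$. There are at most $(200n^2+1)^{2(n+1)^3n!}$ colors. By Ramsey's theorem with the Erdős–Rado bound [9], there is a set of $10n^2+1$ points whose $(n+1)$-subsets all have the same color, once $N$ exceeds a tower of twos of height $O(n)$. Remove its largest point and identify the rest, in order, with $W=\{1,\dots,10n^2\}$.

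For $X\subset W$, the *position* of $x\in W$ is $i$ if $x=x_i$. It is $i+\frac12$ if $x\notin X$ and exactly $i$ points of $X$ are smaller than $x$. For given $y,\nu,\sigma$, the value $[\ell(y,\mathcal A(Z_{\nu,\sigma}(X))(x))]$ depends only on this position. To see this, take $w=X\cup\{x\}$ if $x\notin X$, and otherwise add the removed point to $X$.

*Step 2: choice of $\nu$ and $\sigma$.* Draw $n$ examples uniformly from $W$, with label $a$ on the lower half and $b$ on the upper half. An input is repeated with probability at most $1/20$. By Chebyshev's inequality, some label occurs fewer than $n/4$ times with probability at most $1/4$. By (1) and Markov's inequality, $L_Z(\mathcal A(Z))>n/50$ with probability at most $1/2$.

Some sample avoids all three events. It has the form $Z_{\nu,\sigma}(X)$, and each label has an example with loss at most $0.08$. Fix these $\nu$ and $\sigma$, and write $u_y(p)$ for the common value at position $p$.

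*Step 3: two blocks.* Choose $X$ with free places on both sides of $x_i$. Moving $x_i$ to one of them replaces one example, and its old location gets position $i\pm\frac12$. Therefore
$$|u_y(i)-u_y(i\pm\tfrac12)|\le\beta+\eta\le1.1\beta. \tag{5}$$
With Step 2, this gives $u_y\le0.08+2.2\beta n$ everywhere. The truncation at $n$ is thus inactive, and the true loss at position $p$ lies in $[u_y(p),u_y(p)+\eta)$.

By the definition of $\Delta$, we have $u_a(\nu+\frac12)+u_b(\nu+\frac12)\ge1-2\eta$. Reversing the order and exchanging the labels if necessary, assume that the first term is the larger, and write $u=u_a$. Then $u(\nu)\ge0.49$. Choose an integer $s<\nu$ with $u(s)\le0.08$, and let $r$ be the first integer after $s$ with $u(r)\ge0.28$. By (5), $r<\nu$, $u(s-\frac12)\le0.09$ and $u(r+\frac12)\le0.3$. Both blocks of indices $B_1=\{s,\dots,r\}$ and $B_2=\{r+1,\dots,\nu\}$ therefore satisfy
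$$u(\min B-\tfrac12)-u(\max B)\le-0.19. \tag{6}$$

*Step 4: the cycle.* The *home* of the $i$-th point is $i$ for $i\le r$, $i+n$ for $r<i\le\nu$, and $i+2n$ for $i>\nu$. Start with the points of $B_2$ placed $n$ places to the right of their homes, and all other points at home.

In each of the first $n$ steps, move every point of $B_1$ one place to the right. In the same step, send home the leftmost point of $B_2$ that is not yet there, if any. In the next $n$ steps, exchange the roles of the blocks. The order of the points never changes, and after $2n$ steps the initial configuration is restored.

Let $X$ and $X'$ be consecutive configurations, with training sets $Z$ and $Z'$. Consider the positions of the points of $X$ relative to $X'$. In the sliding block $B$, the first point has position $\min B-\frac12$, and every other point $x_i$ has position $i-1$. A point $x_i$ that was sent home has position $i+\frac12$. All remaining points keep their positions. The sum over $B$ telescopes, so (5) and (6) give
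$$L_Z(\mathcal A(Z'))-L_Z(\mathcal A(Z))\le-0.19+1.1\beta+n\eta<0 .$$
This is (3). $\square$

**Example.** Thresholds on $[0,1]$, halfspaces in $\mathbb R^d$, and monotone functions from $[0,1]$ to $[-1,1]$ shatter trees of every depth, by binary search. By Theorem 1, no tuned algorithms learn them stably. Yet empirical risk minimization, which is tuned, learns them. They also have stable learners: split the sample into $\lfloor\sqrt n\rfloor$ blocks and average the empirical minimizers of the blocks. Only the combination of the two properties is impossible.

**Remark 4.2.** Theorem 1 remains true if, for each $n$, the data also select one regularizer from a finite list, as in a grid search over kernels. It suffices to add the selected index to the colors of Step 1, so that one regularizer is used along the whole cycle. In contrast, two freely weighted penalties represent every algorithm on a finite set of examples. Number its outputs $f_1,f_2,\dots$ and put $\Omega_1(f_i)=4^i$ and $\Omega_2(f_i)=4^{-i}$. For large $M$, the weights $M4^{-j}$ and $M4^j$ select $f_j$.

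Theorem 1 also gives a universal property of the M-RLSR algorithm of [4].

**Corollary 4.3.** *Let $\mathcal F$ be the unit ball of a real Banach space $E$, acting on the unit ball $\mathcal X$ of $E^*$, and let $\ell$ be the square loss. A stable tuned learner exists if and only if $E$ is superreflexive. In that case, for some $m\ge2$ and some equivalent norm $|\cdot|$, minimizing $L_Z(f)/n+n^{-1/(m+1)}|f|^m$ over $E$ gives a stable learner.*

The proof is in Appendix A.

## 5 Case Study: Thresholds

**Notation.** In this section $\mathcal X=\{1,\dots,N\}$ with $N\ge2$, $\mathcal Y=\{-1,1\}$, $\ell(y,t)=|t-y|$, and outputs lie in $[-1,1]^{\mathcal X}$. For $0\le t\le N$, let $h_t(x)=-1$ if $x\le t$ and $h_t(x)=1$ otherwise. An algorithm is *$\varepsilon$-good* if it is $\varepsilon$-stable on all training sets and has expected risk at most $\varepsilon$ under every threshold distribution. Let $n_{\rm fixed}(N)$ and $n_{\rm tuned}(N)$ be the least $n\ge16$ for which an $\varepsilon$-good algorithm of the corresponding kind exists.

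**Theorem 2.** *Fix $0<\varepsilon\le1/100$. There are constants $c_0>0$ and $C=C(\varepsilon)$ such that*
$$\tfrac14\lfloor\log_2N\rfloor\le n_{\rm fixed}(N)\le C\log N,\qquad c_0\log^*N\le n_{\rm tuned}(N)\le(2\log^*N)^{C}.$$
*The last bound is attained in a family weakly equivalent to Tikhonov regularization with a strictly convex regularizer.*

The lower bound on $n_{\rm tuned}$ is Proposition 4.1 with $\Delta=2$. The bounds on $n_{\rm fixed}$ follow from standard online learning arguments, given in Appendix C. We now prove the upper bound on $n_{\rm tuned}$.

### 5.1 The Algorithm

The output is essentially an average of $J$ thresholds taken from successive windows of the data, which makes it stable. To exclude improving cycles, moving one threshold to the left must cost more than all the smaller windows can gain. The next lemma supplies thresholds that cannot be moved cheaply.

**Lemma 5.1.** *Let $E\ge1$ be an integer, $k=\log^*(N+1)$ and $r=11k^2E$. To every multiset $U$ of $r$ elements of $\{0,\dots,N\}$ one can assign an integer $t(U)\in[\min U,\max U]$ and one of at most $2r^2$ colors, with the following property. If $U$ and $U'$ have the same color and differ by at most $E$ replacements, then $t(U)=t(U')$.*

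The proof is in Appendix B. Set $J=\lceil15/\varepsilon\rceil$ and $R_0=J$, and for $1\le j\le J$ put
$$D_j=JR_{j-1},\qquad E_j=16D_j,\qquad r_j=11k^2E_j,\qquad R_j=R_{j-1}+r_jD_j .$$
For a training set $Z$, define
$$c(x)=\sum_{i:\,x_i=x}y_i,\qquad S=\{(x,\operatorname{sgn}c(x)):c(x)\ne0\},$$
and $c_-=\max(-c,0)$. Let $e(t)$ be the number of mistakes of $h_t$ on $Z$, and let $q=\min_te(t)$. Then
$$L_Z(f)=n-\langle c,f\rangle,\qquad\langle c,h_t\rangle=n-2e(t).$$
We call $Z$ *active* if $q<J$.

---

**Algorithm 1**

1. If $Z$ is not active, output $0$ and give $Z$ the smallest key.
2. **Windows.** Form the list $\xi_1\ge\xi_2\ge\cdots$ containing each $x$ exactly $c_-(x)$ times, followed by infinitely many zeros. Window $j$ consists of the $\xi_i$ with $R_{j-1}<i\le R_j$.
3. **Thresholds.** For $j=1,\dots,J$:
   - If some value occurs at least $D_j$ times in window $j$, let $t_j$ be the largest such value and put $\chi_j=*$.
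   - Otherwise let $U_j$ be the set of the $r_j$ largest distinct values in the window. Apply Lemma 5.1 with $E=E_j$ and put $t_j=t(U_j)$. Let $\chi_j$ record the color of $U_j$ and the number of distinct values of the list that exceed $\max U_j$.
4. **Level.** Encode $(\chi_1,\dots,\chi_J)$ as an integer $\chi\in\{0,\dots,Q-1\}$, where $Q=\prod_j\big(1+2r_j^2(R_{j-1}+1)\big)$. Put
$$\Lambda=J-q+\frac\chi Q,\qquad\alpha=\Lambda+\frac{n-|S|}{2n},\qquad g=\frac1J\sum_{j=1}^Jh_{t_j}.$$
5. **Output** $\mathcal A(Z)=B/(J+3)$, where $B=\alpha g+\operatorname{sgn}c$. The key of $Z$ is $(\Lambda,t_J,\dots,t_1)$, ordered lexicographically.

---

We take $n=8QJR_J+1$. Since $J$ depends only on $\varepsilon$, this is a polynomial in $k$, so $n\le(2\log^*N)^C$. Also $1\le\alpha\le J+\frac32$, so the output lies in $[-1,1]^{\mathcal X}$.

We record three facts about an active $Z$. By construction,
$$\xi_{R_j}\le t_j\le\xi_{R_{j-1}+1}. \tag{7}$$
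Let $t^*$ minimize $e$. At most $q<J$ entries of the list exceed $t^*$, so $t_j\le t^*$. For $t'<t$ we have $e(t')-e(t)=-\sum_{t'<x\le t}c(x)$. Fewer than $R_j$ entries exceed $t_j$, and therefore
$$q\le e(t_j)<q+R_j. \tag{8}$$
At most $q$ positive examples lie at or below $t^*$, and therefore
$$e(t')-e(t_j)\ge c_-(t_j)-q\qquad\text{for }0\le t'<t_j. \tag{9}$$

**Proposition 5.2.** *Algorithm 1 is $\varepsilon$-good.*

*Proof.* Let $Z'$ differ from $Z$ in one example, and use primes for its quantities. Then $|q-q'|\le1$. If neither set is active, the outputs agree. If only $Z$ is active, then $q=J-1$ and $\|B\|_\infty\le7/2$.

Suppose both are active, and fix $x\ge1$. Let $M$ and $M'$ count the entries that are at least $x$ in the two lists, so that $|M-M'|\le2$. By (7), $h_{t_j}(x)\ne h_{t'_j}(x)$ requires $\max(M,M')>R_{j-1}$ and $\min(M,M')<R_j$. This holds for at most two indices $j$, so $\|g-g'\|_\infty\le4/J$. Since $|\alpha-\alpha'|\le5/2$,
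$$\|B-B'\|_\infty\le\tfrac52+(J+\tfrac32)\tfrac4J+2\le12 .$$
The algorithm is thus $12/J$-stable.

If $Z$ is labeled by a threshold, then $q=0$, $\alpha\ge J$ and $\|c\|_1=n$. By (8), $\langle c,B\rangle\ge J(n-2R_J)+n\ge Jn$. Hence $L_Z(\mathcal A(Z))/n\le3/J$, and (1) bounds the expected risk by $15/J\le\varepsilon$. $\square$

### 5.2 Equivalence with Tikhonov Regularization

**Proposition 5.3.** *Algorithm 1 satisfies (4).*

*Proof.* Let $\operatorname{key}(Z')\le\operatorname{key}(Z)$ and suppose the outputs differ. Then $Z$ is active, and (8) gives $n/2\le\langle c,g\rangle\le n$. In particular $\langle c,B\rangle>0$, which settles the case where $Z'$ is not active.

Let $Z'$ be active. We must prove that the following quantity is positive:
$$\langle c,B-B'\rangle=(\alpha-\alpha')\langle c,g\rangle+\alpha'\langle c,g-g'\rangle+\langle c,\operatorname{sgn}c-\operatorname{sgn}c'\rangle .$$
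The last term is at least $|S\setminus S'|$. Moreover,
$$\alpha-\alpha'=\Lambda-\Lambda'+\frac{|S'\setminus S|-|S\setminus S'|}{2n},\qquad\frac{\langle c,g\rangle}{2n}\in[\tfrac14,\tfrac12].$$
Put $G=\sum_j\big(e(t'_j)-e(t_j)\big)$, where all mistakes are counted on $Z$. We obtain
$$\langle c,B-B'\rangle\ge\frac n2(\Lambda-\Lambda')+\frac{2\alpha'}J\,G+\frac14|S\triangle S'|,\qquad0<\frac{2\alpha'}J\le4. \tag{10}$$

*Case 1: $\Lambda>\Lambda'$.* Then $\Lambda-\Lambda'\ge1/Q$, and $G\ge-JR_J$ by (8). The right side of (10) is at least $n/(2Q)-4JR_J>0$.

*Case 2: $\Lambda=\Lambda'$ and the keys differ.* Then $\chi=\chi'$. Let $j$ be the largest index with $t'_j\ne t_j$, so that $t'_j<t_j$. Using (9) for $j$ and (8) for the smaller indices,
$$G\ge c_-(t_j)-q-(j-1)R_{j-1}>c_-(t_j)-D_j .$$
If $\chi_j=*$, then $c_-(t_j)\ge D_j$ because $t_j\ge1$. So $G>0$ and we are done.

Otherwise $U_j$ and $U'_j$ occupy the same ranks among the distinct values of their lists. Inserting or deleting one value changes a given interval of ranks by at most one replacement. Thus $U_j$ and $U'_j$ differ by at most $|S\triangle S'|$ replacements. They have the same color and $t_j\ne t'_j$, so Lemma 5.1 forces $|S\triangle S'|>16D_j$. The right side of (10) then exceeds $-4D_j+4D_j=0$.

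*Case 3: the keys are equal.* Then $g=g'$ and $G=0$. The outputs differ, so $S\ne S'$, and the right side of (10) is positive. $\square$

Propositions 5.2 and 5.3, together with Lemma 3.3, prove the upper bound on $n_{\rm tuned}$ and the last assertion of Theorem 2.

## 6 Conclusion

Weak and strong equivalence to a regularization method give stable learners for the same function classes, namely the online learnable ones. Their sample sizes can nevertheless differ by a tower of exponentials, even when the regularizer may be changed. Any quantitative transfer of stability at a moderate cost must therefore restrict the tuning rule, as the assumptions of [4] do, or restrict the problem.

Algorithm 1 is an existence proof and is not meant for practical use. We have not determined the exponent of $\log^*N$ in Theorem 2, nor whether the same gap occurs when accuracy is also required for noisy labels.

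## References

[1] S. N. Afriat. The construction of utility functions from expenditure data. *International Economic Review*, 8, 1967.

[2] N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

[3] A. Anderson and M. Benedikt. From learnable objects to learnable random objects. arXiv:2504.00847, 2025.

[4] J. Audiffren and H. Kadri. Equivalence of learning algorithms. arXiv:1406.2622, 2014.

[5] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.

[6] M. Bun, K. Nissim, U. Stemmer, and S. Vadhan. Differentially private release and learning of threshold functions. *FOCS*, 2015.

[7] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer. Optimal differentially private learning of thresholds and quasi-concave optimization. *STOC*, 2023.

[8] P. Enflo. Banach spaces which can be given an equivalent uniformly convex norm. *Israel J. Math.*, 13, 1972.

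[9] P. Erdős and R. Rado. Combinatorial theorems on classifications of subsets of a given set. *Proc. London Math. Soc.*, 1952.

[10] W. Hodges. *Model Theory*. Cambridge University Press, 1993.

[11] R. C. James. Some self-dual properties of normed linear spaces. *Annals of Mathematics Studies*, 69, 1972.

[12] H. Kaplan, K. Ligett, Y. Mansour, M. Naor, and U. Stemmer. Privately learning thresholds: closing the exponential gap. *COLT*, 2020.

[13] T. Liu, G. Lugosi, G. Neu, and D. Tao. Algorithmic stability and hypothesis complexity. *ICML*, 2017.

[14] R. L. Matzkin and M. K. Richter. Testing strictly concave rationality. *Journal of Economic Theory*, 53, 1991.

[15] G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 20, 1975.

[16] A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *JMLR*, 16, 2015.

[17] R. Rifkin. *Everything Old Is New Again: A Fresh Look at Historical Approaches in Machine Learning*. PhD thesis, MIT, 2002.

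[18] S. Ross and J. A. Bagnell. Stability conditions for online learnability. arXiv:1108.3154, 2011.

[19] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 11, 2010.

[20] N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. *NIPS*, 2011.

[21] H. Xu, C. Caramanis, and S. Mannor. Sparse algorithms are not stable: a no-free-lunch theorem. *IEEE TPAMI*, 34, 2012.

## A Proofs of Theorem 1 and Corollary 4.3

The implication $3\Rightarrow1$ is immediate.

**Proof of $1\Rightarrow2$.** Suppose that $\mathcal F$ $\gamma$-shatters trees of every depth. We first extract approximate thresholds. This step is known [3, 10], and we recall the argument. It uses the following fact [10]: if the nodes of a sufficiently deep binary tree are colored with a given number of colors, there is a monochromatic complete subtree of any prescribed depth, embedded so as to respect left and right descendants.

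Start from a very deep shattered tree. At stage $i$, pick any $f_i$ in the current class. Pass to a deep subtree on whose points $f_i$ is within $\gamma/2$ of a constant $c_i$, and let $(x_i,s_i)$ be its root. If $c_i\le s_i$, keep the right subtree and the functions with $f(x_i)\ge s_i+\gamma$. Otherwise keep the left subtree and the functions with $f(x_i)\le s_i-\gamma$. This produces arbitrarily long sequences with
$$|f_j(x_i)-f_i(x_j)|\ge\gamma/2\qquad(i<j).$$
By Ramsey's theorem, there are arbitrarily long such sequences whose pairs $(f_j(x_i),f_i(x_j))$ all lie in an arbitrarily small square. Let $(a,b)$ be a limit point of these squares. Then $a\ne b$.

Keep the points of even index and the functions of odd index. For every $N$ and every $0<\rho<|a-b|/2$, we obtain $N$ distinct points on which each threshold with values $a,b$ is within $\rho$ of a member of $\mathcal F$. Choose $\rho$ with $\psi(\pm\rho)\le\Delta/400$. For large $n$, a stable learner is $\Delta/200$-stable and has excess risk at most $\Delta/400$. Restricted to $N(n)$ such points, it satisfies the assumptions of Proposition 4.1, so it is not tuned. $\square$

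**Proof of $2\Rightarrow3$.** We adapt the martingale constructions of [8, 15, 20]. Let $\mathcal H$ be the closed convex hull of $\mathcal F$ in the product topology. It is compact and has the same $\mathfrak R_T$ as $\mathcal F$. Fix $\gamma>0$ and choose $T$ with $\mathfrak R_T\le\gamma/4$.

Consider finite binary trees labeled by elements of $\mathcal H$, in which each internal node is the midpoint of its two children. A node is *wide* if its children are at sup-distance more than $\gamma$. Descend from the root by fair coin tosses. Let $K$ count the wide nodes met, and let $F$ be the label of the final leaf.

At the $t$-th wide node, name the children $f^+,f^-$ and choose $x_t$ so that $f^+(x_t)-f^-(x_t)>\gamma$. Use the sign $\epsilon_t$ for this toss, and separate coins at the other nodes. For $t>K$, let $x_t$ be a fixed point. Given the separate coins, $x_t$ is a function of $\epsilon_1,\dots,\epsilon_{t-1}$. The labels form a martingale, so $\mathbb E\,\epsilon_tF(x_t)\ge\frac\gamma2\mathbb P(K\ge t)$. Summing over $t\le T$ gives
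$$\mathbb P(K\ge T)\le2\mathfrak R_T/\gamma\le1/2 .$$
Applying this to subtrees yields $\mathbb P(K\ge jT)\le2^{-j}$, so $\mathbb EK\le2T$.

Let $\omega_\gamma(f)=1-\sup\mathbb EK/(2T)\in[0,1]$, the supremum being over trees with root $f$. Joining two trees under a new root shows that
$$\omega_\gamma\Big(\frac{f+g}2\Big)\le\frac{\omega_\gamma(f)+\omega_\gamma(g)}2-\frac{\mathbf 1\{\|f-g\|_\infty>\gamma\}}{2T}.$$
The condition $\|f-g\|_\infty>\gamma$ is open, so the lower semicontinuous envelope $\bar\omega_\gamma$ satisfies the same inequality. Put $\Omega=\sum_{j\ge1}2^{-j}\bar\omega_{1/j}$. This function is lower semicontinuous and midpoint convex, hence convex. For every $\gamma>0$, its midpoint gap is at least some $\rho(\gamma)>0$ whenever $\|f-g\|_\infty>\gamma$. In particular $\Omega$ is strictly convex and $\mathbf T_\Omega$ is well defined.

Let $f,f'$ minimize the objectives $O,O'$ of two neighboring training sets, with parameter $\lambda$. If $\|f-f'\|_\infty>\gamma$, comparing each minimizer with the midpoint gives
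$$4\lambda\rho(\gamma)\le(O-O')(f')-(O-O')(f). \tag{11}$$
The right side is at most $2\max\psi(\pm2)/n$. Since $\psi$ is Lipschitz on $[-2,2]$, it follows that $\beta_n\to0$ when $n\lambda_n\to\infty$. By (1) and $0\le\Omega\le1$, the excess risk is at most $\lambda_n+\beta_n$. $\square$

**Proof of Corollary 4.3.** Suppose $E$ is not superreflexive. For every $N$, James's theorem [11] gives $f_1,\dots,f_N\in\mathcal F$ and $x_1,\dots,x_N\in\mathcal X$ with $f_j(x_i)=\frac12\mathbf 1\{i\le j\}$. Binary search then gives $\frac14$-shattered trees of every depth, and Theorem 1 applies.

Suppose $E$ is superreflexive. Pisier's theorem [15] gives an equivalent norm, $m\ge2$ and $\kappa>0$ with
$$\Big|\frac{f+g}2\Big|^m+\kappa|f-g|^m\le\frac{|f|^m+|g|^m}2 .$$
We conclude by the standard stability argument [5, 13]. For $\lambda\le1$, the minimizers satisfy $|f|\le\lambda^{-1/m}$, and the loss is $O(\lambda^{-1/m})$-Lipschitz on this ball. As in (11), $4\kappa\lambda|f-f'|^m=O(\lambda^{-1/m}|f-f'|/n)$. Hence $\beta_n=O((\lambda^2n)^{-1/(m-1)})$, and the excess risk is $O(\lambda)+\beta_n$. For $\lambda=n^{-1/(m+1)}$, both are $O(n^{-1/(m+1)})$. $\square$

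## B Proof of Lemma 5.1

Call two multisets of equal size *close* if they differ by at most $E$ replacements. If two multisets are close, so are the parts formed by any given interval of ranks. Put $h=4kE$.

View a domain $\{0,\dots,M-1\}$ as a set of leaves of the dyadic tree of depth $\lceil\log_2M\rceil$. The *weight* of a node is the number of elements of $U$ that it contains.

**Terminal multisets.** There are two types.

*Type I: some value has multiplicity more than $2E$.* Return such a value, and record a rank $\rho$ such that the elements of ranks $\rho-E,\dots,\rho+E$ all equal it. A close multiset has the same element at rank $\rho$.

*Type II: $U$ is not of type I, and some node $v$ has two children of weight more than $E$.* Return the last leaf $t$ of the left child, and record the number $\rho$ of elements that are at most $t$.

Suppose that a close multiset of type II records the same $\rho$, with node $v'$ and value $t'<t$. Both multisets then have at most $E$ elements in $(t',t]$. So the left child of $v$ contains $t'$ and $t'+1$, and hence contains $v'$. Likewise the right child of $v'$ contains $t$ and $t+1$, and hence contains $v$. This is impossible.

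Thus close terminal multisets with the same type and the same $\rho$ return the same value. This value lies in $[\min U,\max U]$.

**Reduction.** Let $U$ be nonterminal, with more than $h+4E$ elements. Its nodes of weight more than $E$ form a path from the root, which we call the *spine*. Let $z$ be the deepest node of weight more than $2E$, and let $d$ be its depth. Then $z$ is not a leaf, and its weight is at most $3E$.

Let $\delta(x)$ be the depth of the last spine node containing $x$. We have $\delta(x)<d$ exactly when $x\notin z$, and in that case $\delta(x)$ determines on which side of $z$ the point lies. Let $\partial U$ be the multiset of the values $\delta(x)$, $x\in U$, with the $h$ smallest and the $4E$ largest removed. All its elements are less than $d$. Let $\sigma(U)$ count how many of the $h$ elements with smallest $\delta$ lie to the left of $z$.

Suppose $U'$ is nonterminal and close to $U$. Its weight on $z$ lies in $(E,4E]$, so the two spines agree down to $z$. Consequently $\min(\delta,d)=\min(\delta',d)$ on all leaves, and in each multiset at most $4E$ elements have a value of at least $d$. It follows that
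$$\partial U\text{ and }\partial U'\text{ are close},\qquad|\sigma(U)-\sigma(U')|\le E. \tag{12}$$

**Definition of $t(U)$.** Put $U_0=U$ and $U_{i+1}=\partial U_i$, until a terminal multiset $U_l$ is reached. Each reduction replaces the domain size $M$ by $\lceil\log_2M\rceil$. After $k$ reductions, the domain would have one point and at least $r-k(h+4E)\ge3E$ elements would remain. Therefore $l\le k$. Since $k(2E+1)<h$, we can choose $\theta\in\{0,\dots,h-1\}$ with
$$|\theta-\sigma(U_i)|>E\qquad\text{for all }i<l .$$

Let $\tau_l$ be the value returned for $U_l$. Given $\tau_{i+1}\in[\min U_{i+1},\max U_{i+1}]$, let $v$ be the spine node of $U_i$ at depth $\tau_{i+1}+1$. It contains $z$, and it contains none of the $h$ elements with smallest $\delta$. Let $\tau_i$ be the first leaf of $v$ if $\sigma(U_i)>\theta$, and its last leaf otherwise. In the first case some element of $U_i$ lies to the left of $v$, and in the second case some element lies to its right. Hence $\tau_i\in[\min U_i,\max U_i]$.

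Set $t(U)=\tau_0$. The color of $U$ consists of $l$, the type of $U_l$, $\rho$ and $\theta$. There are at most $2(k+1)rh\le2r^2$ colors.

**Consistency.** Let $U$ and $U'$ be close and have the same color. By (12), $U_i$ and $U'_i$ are close for all $i\le l$, so $\tau_l=\tau'_l$. If $\tau_{i+1}=\tau'_{i+1}$, the two constructions use the same node $v$, because the spines agree down to $z$. By (12) and the choice of $\theta$, they select the same end of $v$. Thus $\tau_i=\tau'_i$, and by induction $t(U)=t(U')$. $\square$

## C Fixed Algorithms for Thresholds

**Lower bound.** This is a version of the be-the-leader argument (see [18]). Let $\mathcal A$ be fixed and $\varepsilon$-good. Put $V(Z)=\min_{\mathcal H}(L_Z+\Omega)$ and $d=\lfloor\log_2N\rfloor$. We construct distributions $P_s$, each consistent with an interval of $2^{d-s}$ thresholds, and samples $Z_s\sim P_s^n$. Let $P_0$ be the point mass at $(1,-1)$.

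At stage $s<d$, take a point $x$ that bisects the interval, and write $f=\mathcal A(Z_s)$. Choose the label $y$ so that $\mathbb E\,\ell(y,f(x))\ge1$. Form $Z_{s+1}$ by replacing each example of $Z_s$ by $(x,y)$, independently with probability $1/n$. Then $Z_{s+1}\sim P_{s+1}^n$, where $P_{s+1}=(1-\frac1n)P_s+\frac1n\delta_{(x,y)}$.

Let $I$ be the set of replaced indices and $f'=\mathcal A(Z_{s+1})$. By minimality and stability,
$$V(Z_{s+1})-V(Z_s)\ge L_{Z_{s+1}}(f')-L_{Z_s}(f')\ge\sum_{i\in I}\big[\ell(y,f(x))-\ell(y_i,f(x_i))\big]-2\varepsilon|I|^2 .$$
We have $\mathbb E|I|=1$ and $\mathbb E|I|^2\le2$, and (1) gives $\mathbb EL_{Z_s}(f)/n\le2\varepsilon$. The expected increment is therefore at least $1-6\varepsilon\ge\frac12$. On the other hand, $V(Z_d)-V(Z_0)\le L_{Z_d}(\mathcal A(Z_0))\le2n$. Hence $n\ge d/4$.

**Upper bound.** Use exponential weights: $f=\sum_t\pi_th_t$ with $\pi_t\propto e^{-\eta L_Z(h_t)}$ and $\eta=\varepsilon/16$. The $h_t$ are affinely independent, so $\Omega(f)=\eta^{-1}\sum_t\pi_t\log\pi_t$ is well defined on their convex hull, and $f$ minimizes $L_Z+\Omega$ there.

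Replacing one example changes each $\pi_t$ by a factor of at most $e^{4\eta}$, so the algorithm is $\varepsilon/2$-stable. On a sample labeled by a threshold, $L_Z(f)\le\eta^{-1}\log(N+1)$. By (1), the algorithm is $\varepsilon$-good once $n\ge32\varepsilon^{-2}\log(N+1)$. $\square$
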